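# The Largest Duality Gap in the Obstacle Problem for Clamped von Kármán Plates

Claude

*Autonomous unpublished manuscript*

An unloaded, homogeneous, isotropic von Kármán plate of thickness $h$ is clamped along a smooth closed curve and lifted by a rigid obstacle. We determine how far its least potential energy $P$ can exceed the value $D$ of the complementary problem of Yau and Gao, in which the gap function is required to be nonnegative. Suppose that the obstacle has height at most $Hh$, $H\ge2$, and rises above the plane of the plate only at distance at least $d$ from the edge. Then $P\le C\min\{H^{1/2},d^{-1/16}\}D$. This bound is attained, up to a constant, for all $H$ and all small $d$. The factor $H^{1/2}$ is attained even by a paraboloid placed very near the edge. If the dual problem admits all stresses up to the buckling threshold, the factor is at most $C(\log H)^4$. The constants depend only on the domain and the material.

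## 1. Introduction

This paper concerns the accuracy of the complementary energy principle for a thin plate resting on a rigid obstacle. Dual problems for von Kármán plates in contact were formulated by Bielski and Telega [3]. Yau and Gao [14], using the gap function of Gao and Strang [9], proved that an equilibrium with nonnegative gap function minimizes the potential energy. They derived a complementary extremum principle under the same sign condition, which says that the membrane stress is nowhere compressive. Botelho [4, 5] later obtained dual principles that allow some compression, for plates without an obstacle.

These results give conditions under which the primal and dual values agree. When the conditions fail, the dual value is still a lower bound, but we know of no estimate of its quality that is uniform in the obstacle. Related work treats small data, see Carstensen *et al.* [7], or fixed data and vanishing thickness. In the latter case the limit is tension field theory [8, 11], and one estimates the correction to it (see, e.g., [1, 13]).

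Here we find the worst case, up to a constant, for an unloaded plate on any smooth simply connected domain. Let $H$ be the height of the obstacle in units of the thickness and $d$ its distance from the edge. The ratio of the primal to the dual value is at most of order $\min\{H^{1/2},d^{-1/16}\}$, and this order is attained. Since a paraboloid attains $H^{1/2}$, the strict concavity assumed in [14] does not give duality even up to a constant factor. The loss comes almost entirely from the sign condition. If only the sum of the bending energy and the gap function is required to be nonnegative, the ratio is at most of order $(\log H)^4$.

The extremal obstacles are narrow bumps next to the edge. Tension fields hardly feel such a bump, so the dual problem sees little more than its bending energy. The plate, however, has to spread the bump along the edge into a ridge about $H^{1/2}$ times as long as it is wide.

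Three of our tools have earlier sources. Convex Airy functions serve as dual certificates in Tobasco [12]. Cascades of folds at a clamped edge appear in the theory of blisters [2, 6]. The truncation of a potential at dyadic levels is Maz'ya's [10].

## 2. The Primal Problem and Two Dual Problems

Let $\Omega\subset\mathbb R^2$ be bounded and simply connected, with smooth boundary. Let $\mathbb C$ be a constant isotropic plane-stress elasticity tensor with Poisson ratio $0<\nu<\frac12$. An *obstacle* is a function $\psi\in C(\bar\Omega)$ with $\max\psi>0$ for which
$$\mathscr K=\{z\in\mathscr H_0^2(\Omega)\mid z\ge\psi\}$$
is nonempty. For a horizontal displacement $u$ and a deflection $\xi$, put $e(u)=\operatorname{sym}\nabla u$ and $\varepsilon(u,\xi)=e(u)+\frac12\nabla\xi\otimes\nabla\xi$. The potential energy is
$$\Pi(u,\xi)=\frac12a(\xi,\xi)+\frac h2\int_\Omega\mathbb C\varepsilon:\varepsilon,\qquad a(\xi,\xi)=\frac{h^3}{12}\int_\Omega\mathbb C\nabla^2\xi:\nabla^2\xi. \tag{1}$$

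**Problem 1.** Find $P=\inf\{\Pi(u,\xi)\mid u\in[\mathscr H_0^1(\Omega)]^2,\ \xi\in\mathscr K\}$.

Let $\Sigma$ be the space of symmetric fields $\tau\in\mathscr L^2(\Omega)$ with $\operatorname{div}\tau=0$. The gap function and the Lagrangian are
$$G(\tau,z)=\frac h2\int_\Omega\tau\nabla z\cdot\nabla z,\qquad L(\tau,z)=\frac12a(z,z)+G(\tau,z)-\frac h2\int_\Omega\mathbb C^{-1}\tau:\tau. \tag{2}$$
Testing with rapidly oscillating $z$ shows that $G(\tau,\cdot)\ge0$ on $\mathscr H_0^2(\Omega)$ exactly when $\tau\ge0$ a.e. We call such a $\tau\in\Sigma$ a *tension field*.

**Problem 2.** Find $D=\sup_\tau\inf_{z\in\mathscr K}L(\tau,z)$, where $\tau$ runs over all tension fields.

This is the complementary problem of [14, Section 5] under its sign condition, with the moment and the auxiliary deflection eliminated. Indeed, by Young's inequality, the functional $-\Pi^*$ of [14] is at most $\inf_{\mathscr K}L(\tau,\cdot)$. Equality holds for the deflection that minimizes $L(\tau,\cdot)$, together with its moment.

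**Problem 3.** Find $D^\sharp=\sup_\tau\inf_{z\in\mathscr K}L(\tau,z)$, where $\tau\in\Sigma$ is only required to satisfy $\frac12a(z,z)+G(\tau,z)\ge0$ for all $z\in\mathscr H_0^2(\Omega)$.

This stability condition is essentially the one used in [5]. The inner problem remains a convex quadratic program. Since $\int\tau:e(u)=0$, we have $L(\tau,\xi)\le\Pi(u,\xi)$ for all $\tau\in\Sigma$. Hence
$$0<D\le D^\sharp\le P. \tag{3}$$
If an equilibrium $(u,\xi)$ has stress $\sigma=\mathbb C\varepsilon(u,\xi)\ge0$, then $\xi$ minimizes $L(\sigma,\cdot)$ on $\mathscr K$, and $L(\sigma,\xi)=\Pi(u,\xi)$. In that case $P=D$.

We measure the obstacle by
$$H=\max\{2,\ h^{-1}\max\psi\},\qquad d=\operatorname{dist}(\{\psi>0\},\partial\Omega). \tag{4}$$
The notation $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $\Omega$ and $\mathbb C$. We write $X\asymp Y$ when both inequalities hold, and $\|\cdot\|$ for the $\mathscr L^2$ norm. The functionals of thickness $h$, evaluated at $(h^2u,h\xi,h^2\tau)$, are $h^5$ times those of thickness $1$ at $(u,\xi,\tau)$. **We therefore take $h=1$ in all lemmas and proofs.**

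## 3. Statically Admissible Stresses and Lower Bounds

Let $y(x)=\operatorname{dist}(x,\partial\Omega)$. In a collar $y<y_0$ write $x=\gamma(s)+yn(s)$. Here $s\in\mathbb T=\mathbb R/|\partial\Omega|\mathbb Z$ is arclength, $t=\gamma'$, and $n$ is the inner normal. We may assume that $j=|x_s|=1+O(y)$ lies in $[\frac12,2]$. For $u=u^tt+u^nn$,
$$\begin{gathered}\nabla z=j^{-1}z_st+z_yn,\qquad e_{nn}(u)=u^n_y,\\ e_{tt}(u)=j^{-1}u^t_s+O(|u|),\qquad 2e_{tn}(u)=u^t_y+j^{-1}u^n_s+O(|u|).\end{gathered} \tag{5}$$

Fix a power of two $\bar\ell$, small in terms of $\Omega$. A *class* is a pair $\alpha=(\ell,A)$ of powers of two, $\ell\le\bar\ell$ and $A\ge1$, for which
$$E_\alpha=\{x\mid \ell\le y\le2\ell,\ \psi(x)\ge A\}$$
is nonempty. There are finitely many classes, since $\{\psi\ge1\}$ is compact in $\Omega$. Let $\Gamma_\alpha(w)$ be the $w$-neighborhood of $s(E_\alpha)$ in $\mathbb T$. For $\rho\ge1$ put
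$$\delta_\alpha=A^2/\ell,\qquad S_\alpha(\rho)=A^2\ell^{-3}|\Gamma_\alpha(\rho\ell)|. \tag{6}$$
Up to constants, these are the excess length across, and the bending energy of, a ridge of height $A$ and width $\ell$ laid along $\Gamma_\alpha(\rho\ell)$.

A *$\rho$-net* is a maximal subset of $E_\alpha$ whose $s$-coordinates are at least $10\rho\ell$ apart. If it has $N$ points, then
$$S_\alpha(\rho)\lesssim N\rho A^2\ell^{-2}.\qquad\text{Also}\quad S_\alpha(\rho')\le(\rho'/\rho)S_\alpha(\rho)\quad\text{for }\rho'\ge\rho. \tag{7}$$

We shall use the following observation, proved by inserting a small multiple of $\tau$ in Problem 2. For a tension field $\tau$,
$$\|\tau\|^2\lesssim S\quad\text{and}\quad a(z,z)+G(\tau,z)\gtrsim S\ \ \forall z\in\mathscr K\qquad\Longrightarrow\qquad D\gtrsim S. \tag{8}$$

Put $q(z)=|\nabla^2z|^2+y^{-2}|\nabla z|^2+y^{-4}z^2$. Hardy's inequality gives $\int_\Omega q(z)\lesssim a(z,z)$ on $\mathscr H_0^2(\Omega)$. Let $Q$ run over the squares of a Whitney decomposition of $\Omega$, with sides $\ell_Q$. The Sobolev inequality gives $\ell_Q^{-2}\max_Qz^2\lesssim\int_Qq(z)$. Summing geometric series in $A$ and taking $\tau=0$, we obtain
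$$\sum_\alpha S_\alpha(1)\lesssim\sum_Q\ell_Q^{-2}\max_Q\psi_+^2\lesssim D. \tag{9}$$

**Lemma 1.** *Let $\ell\le\bar\ell$ and $1\le\rho\le\ell^{-1/2}$.*

(a) *Let $\ell\le y(p)\le2\ell$ and $B_p=\{|s-s(p)|<\rho\ell,\ \ell/2<y<3\ell\}$. Then for $z\in\mathscr H^2_0(\Omega)$,*
$$\rho\ell^{-2}z(p)^2\lesssim\int_{B_p}\big(\rho^2\ell^{-2}z_s^2+q(z)\big). \tag{10}$$

(b) *Let $s_0\in\mathbb T$, $B=\{|s-s_0|<2\rho\ell,\ y<3\ell\}$ and $B^*=\{|s-s_0|<3\rho\ell,\ y<8\ell\}$. There is $\tau\in\Sigma$ with $|\tau|\lesssim1_{B^*}$ such that, pointwise and for every $z$,*
$$\tau\nabla z\cdot\nabla z\ge z_s^2\,1_B-C\rho^{-2}|\nabla z|^2\,1_{B^*}. \tag{11}$$

*Proof.* (a) Rescale $s$ by $\rho\ell$ and $y$ by $\ell$, and multiply $z$ by a fixed cutoff. The inequality $\sup|z|\lesssim\|z\|+\|z_s\|+\|z_{yy}\|$ holds on $\mathbb R^2$, because $(1+k_1^2+k_2^4)^{-1}$ is integrable. Scaling back gives (10).

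(b) Let $v=8-y/\ell-(s-s_0)^2/(\rho\ell)^2$ and $\tau=\operatorname{cof}\nabla^2(2\ell^2v_+^3)$, extended by zero. Then $v\ge1$ on $B$ and $\{v>0\}\subset B^*$. On $B^*$ we have $\ell\nabla v=-n+O(\rho^{-1})$ and $\ell^2|\nabla^2v|\lesssim\ell+\rho^{-2}\lesssim\rho^{-2}$. The claims follow from
$$\tau\nabla z\cdot\nabla z=12v_+(\ell\nabla v\cdot\nabla^\perp z)^2+6v_+^2\ell^2(\operatorname{cof}\nabla^2v)\nabla z\cdot\nabla z.\qquad\text{Q.E.D.}$$

In Problem 3 the compression in (11) can be absorbed by the bending energy. In Problem 2 we cancel it by tension running across the whole plate. This is the source of the difference between the two problems.

**Lemma 2.** (a) *For every fixed $A$,*
$$\sum_{\ell\le1/A}S_{(\ell,A)}(A^{1/2})\lesssim D^\sharp. \tag{12}$$

(b) *If $\alpha=(\ell,A)$, $1\le\rho\le\ell^{-1/4}$ and $\rho^3\le\ell^{1/4}A^2$, then $S_\alpha(\rho)\lesssim D$.*

*Proof.* (a) Let $\rho=A^{1/2}$. For each class in (12) choose a $\rho$-net, with $N_\ell$ points, and put $S=\sum N_\ell A^{5/2}\ell^{-2}$. For each net point $p$ take the stress $\tau_p$ of Lemma 1(b) with $s_0=s(p)$. Put $\tau=\sum_\ell\sum_pA\ell^{-2}\tau_p$.

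At any point of $\Omega$ at most one term is nonzero for each $\ell$, and only if $y<8\ell$. Sums over $\ell$ are therefore geometric. It follows that $|\tau|^2\lesssim\sum A^2\ell^{-4}1_{B^*}$, so $\|\tau\|^2\lesssim S$. It also follows that the negative terms from (11) total at most $Cy^{-2}|\nabla z|^2$. The boxes $B_p$ have bounded overlap. Thus Hardy's inequality and (10) give, for all sufficiently small $\epsilon$,
$$\tfrac12a(z,z)+G(\epsilon\tau,z)\ge\tfrac14a(z,z)+\frac\epsilon2\sum A\ell^{-2}\int_{B_p}z_s^2\gtrsim\epsilon\sum A^{1/2}\ell^{-2}z(p)^2.$$
So $\epsilon\tau$ is admissible in Problem 3, and $L(\epsilon\tau,z)\ge(c\epsilon-C\epsilon^2)S$ on $\mathscr K$. Now fix $\epsilon$ and use (7).

(b) Put $\theta=\ell^{1/4}$ and $W=\ell/\theta$. Take a $\rho$-net with $N$ points, and a maximal $W$-separated subset $\{s_i\}$ of its $s$-coordinates. Apply Lemma 1(b) at each $s_i$, with $1/\theta$ in place of $\rho$, to get $\tau_i,B_i,B_i^*$. Each box $B_p$ of the net lies in some $B_i$. The $B_i^*$ have bounded overlap, so $\|\sum\tau_i\|^2\lesssim N\ell W$.

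Let $(e_i^+,e_i^-)$ be the coordinate frame or its rotation by $\pi/4$, chosen so that both vectors make an angle at least $\pi/8$ with the tangent line at $s_i$. Let $T_i^\pm$ be a full strip parallel to $e_i^\pm$, of width $CW$, containing $B_i^*$. The strips of any one direction $e$ have bounded overlap. Indeed, split $\partial\Omega$ into a fixed number of short arcs. On each arc where $e$ is used, $|(e^\perp\cdot\gamma)'|\gtrsim1$, and the $s_i$ are $W$-separated.

By (11), for a suitable constant $C$,
$$\tau=\rho^2\ell^{-2}\sum_i\Big(\tau_i+C\theta^2\sum_\pm e_i^\pm\otimes e_i^\pm\,1_{T_i^\pm}\Big)$$
is a tension field with $\tau\nabla z\cdot\nabla z\ge\rho^2\ell^{-2}z_s^2$ on every $B_p$. Its norm satisfies
$$\|\tau\|^2\lesssim\rho^4\ell^{-4}N(\ell W+\theta^4W)=2N\rho^4\ell^{-2}\theta^{-1}\le2N\rho A^2\ell^{-2}.$$
By (10), $a(z,z)+G(\tau,z)\gtrsim N\rho A^2\ell^{-2}$ on $\mathscr K$. We conclude by (8) and (7). Q.E.D.

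**Lemma 3.** *There is a smooth $U\ge0$ on $\bar\Omega$ with*
$$\|U\|_{\mathscr H^1}^2\lesssim D,\qquad y|\nabla U|+y^2|\nabla^2U|\lesssim U, \tag{13}$$
*such that for every class $\alpha=(\ell,A)$ and every $x\in\Omega$,*
$$U(x)\gtrsim\frac{\delta_\alpha}{\log(2+\operatorname{dist}(x,E_\alpha)/\ell)}. \tag{14}$$
*Moreover, for every class and every $\rho\ge1$,*
$$S_\alpha(\rho)\lesssim\frac{\log(1/\ell)}{A^2\ell}D,\qquad\text{and}\qquad(\max\psi)^4\lesssim D. \tag{15}$$

*Proof.* For a point $p$ and a length $\ell$, put $r=|x-p|$. Let $\phi(r)$ be a radial convex function with $\phi'=\min\{1,(r/\ell)^{1/2}\}$. The tension field $\tau_{p,\ell}=\operatorname{cof}\nabla^2\phi$ satisfies
$$|\tau_{p,\ell}|\lesssim K_{p,\ell}:=r^{-1/2}(r+\ell)^{-1/2},\qquad\tau_{p,\ell}\nabla z\cdot\nabla z\ge r^{-1}\phi'z_r^2.$$
Extend $z\in\mathscr H_0^2(\Omega)$ by zero. On almost every ray from $p$ that leaves $\Omega$ within distance $4\ell$, the Cauchy–Schwarz inequality gives $z(p)^2\lesssim\ell\int\phi'z_r^2\,dr$. If $y(p)\le2\ell\le2\bar\ell$, or if $\ell=\operatorname{diam}\Omega$, such rays fill an angle of at least $\pi/2$. Hence $G(\tau_{p,\ell},z)\gtrsim z(p)^2/\ell$ in both cases. The second case, with $p$ a maximum point of $\psi$, gives the last assertion of (15): apply (8) to $\psi(p)^2\tau_{p,\ell}$.

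If there are no classes, take $U=0$. Otherwise choose, in each $E_\alpha$, finitely many points whose $\ell$-neighborhoods cover it. List all these points as $p_i$, with associated $\ell_i,\delta_i,\tau_i,K_i$. With $R=10\operatorname{diam}\Omega$,
$$\int_\Omega K_iK_k\lesssim g_{ik}:=\log\frac R{r_{ik}},\qquad r_{ik}=|p_i-p_k|+\ell_i+\ell_k.$$
Indeed, outside the disc $|x-p_i|<2r_{ik}$ the integrand is $O(|x-p_i|^{-2})$. The disc contributes $O(1)$. To see this, assume $\ell_i\ge\ell_k$ and use $K_k\le|x-p_k|^{-1}$. Bound $K_i$ by $|x-p_i|^{-1}$ if $|p_i-p_k|\ge\ell_i$, and by $(\ell_i|x-p_i|)^{-1/2}$ otherwise.

Since $g_{ik}\ge1$, the function $2\sum c_i\delta_i-\sum c_ic_kg_{ik}$ attains a maximum $I$ on $\{c_i\ge0\}$. At the maximum,
$$\sum_kg_{ik}c_k\ge\delta_i,\qquad I=\sum c_i\delta_i=\sum c_ic_kg_{ik}.$$
Applying (8) to $\sum c_i\tau_i$ gives $I\lesssim D$. Also $I\ge\delta_i^2/g_{ii}$, so $\delta_\alpha^2\lesssim D\log(1/\ell)$. Since $S_\alpha(\rho)\lesssim A^2\ell^{-3}=\delta_\alpha^2/(A^2\ell)$, this completes (15).

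Finally put
$$U=\sum c_k\log(R/r_k),\qquad r_k(x)=(|x-p_k|^2+\ell_k^2)^{1/2}.$$
Each logarithm is at least $1$, and it and its gradient are $O(1/r_k)=O(K_k)$. Also $r_k\gtrsim y$. This gives (13). Next, $U(p_i)\ge\sum_kg_{ik}c_k\ge\delta_i$. Since $r_k(p_i)\gtrsim\ell_i$, we have $r_k(x)\lesssim(1+|x-p_i|/\ell_i)\,r_k(p_i)$. Comparing term by term, $U(p_i)\lesssim U(x)\log(2+|x-p_i|/\ell_i)$, and (14) follows. Q.E.D.

## 4. Obstacles with a Large Duality Gap

In [14] the obstacle is strictly concave in the formulation of the problem, and belongs to $\mathscr H_0^2(\Omega)$ in the duality theory. We give examples of both kinds.

**Theorem 1.** (a) *For every $H\ge2$ there is a paraboloid $\psi=Hh(1-|x-p|^2/r^2)$, negative on $\partial\Omega$, for which*
$$P\ge D^\sharp\gtrsim H^{1/2}D.$$

(b) *Let $H_0\ge2$, and let $d_0>0$ be less than the inradius of $\Omega$. There is an obstacle $\psi\in C_c^\infty(\Omega)$ with $H\le H_0$ and $d\ge d_0$ for which*
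$$P\ge D^\sharp\gtrsim\min\{H_0^{1/2},d_0^{-1/16}\}D.$$

*Proof.* By (3), we may suppose that the asserted factors are large. Let $A$ be a large power of two, and let $\ell\le A^{-8}$ be a power of two. Put $\theta=A^{-2}$ and $w=\ell/\theta$. Take $N$ points $p_i$ with $y(p_i)=2\ell$, whose coordinates $s_i$ are at least $10w$ apart. Consider any obstacle with
$$\psi(p_i)\ge A,\qquad\psi\le2A,\qquad\psi\le0\ \text{ outside the discs }|x-p_i|<\ell/2.$$
By (12),
$$D^\sharp\gtrsim NA^{5/2}\ell^{-2}. \tag{16}$$

Let $X$ be the union of the discs $|x-p_i|<\ell$, and $Y$ the union of the boxes $\{|s-s_i|\le w,\ y\le4\ell\}$. Let $\eta\ge0$ be Lipschitz, equal to $1$ on $Y$ and zero outside the collar. We claim that every tension field satisfies
$$\int_X\operatorname{tr}\tau\lesssim\ell\big(N\theta+\theta^{-2}\|\eta\|_{\mathscr H^1}^2\big)^{1/2}\|\tau\|. \tag{17}$$

Let $g(s)$ equal $(s-s_i)/\ell$ for $|s-s_i|\le2\ell$, return linearly to zero at $|s-s_i|=w$, and vanish elsewhere. Let $k(r)=\min\{r,1,4-r\}_+$. Define $v\in[\mathscr H_0^1(\Omega)]^2$ by
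$$v=\ell\,g(s)\,k(y/\ell)\,t+\theta^{-1}\eta\min\{y,4\ell\}\,n.$$
By (5), up to errors $O(\ell\theta^{-1}(\eta+|\nabla\eta|))$, the components of $e(v)$ are
$$e_{tt}=j^{-1}\ell g'k,\qquad e_{tn}=\tfrac12gk',\qquad e_{nn}=\theta^{-1}\eta\,1_{\{y<4\ell\}}.$$
This matrix is nonnegative outside $Y$. On $Y$ we have $|e_{tn}|\le1$, so the matrix is at least $\operatorname{diag}(e_{tt}-2\theta,\ 1/(2\theta))$. Moreover $e_{tt}\ge-C\theta$ on $Y$, and $e_{tt}\ge\frac12$ on $X$. Therefore
$$e(v)\ge\Big(\tfrac14 1_X-C\theta1_Y-C\ell\theta^{-1}(\eta+|\nabla\eta|)\Big)\mathrm{Id}.$$
Since $\tau\ge0$, $\int\tau:e(v)=0$ and $|Y|\lesssim N\ell^2/\theta$, we obtain (17).

Fix a smooth $0\le\varphi\le1$, supported in the unit disc and equal to $1$ for $|x|\le\frac12$. Then $\xi=2A\sum\varphi((x-p_i)/\ell)$ lies in $\mathscr K$. For every tension field,
$$L(\tau,\xi)\le CNA^2\ell^{-2}+CA^2\ell^{-2}\int_X\operatorname{tr}\tau-c\|\tau\|^2.$$
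Inserting (17) and maximizing over $\|\tau\|$ gives
$$D\lesssim A^2\ell^{-2}\big(N+A^6\|\eta\|_{\mathscr H^1}^2\big). \tag{18}$$
By (16) and (18), $D^\sharp\gtrsim A^{1/2}D$ whenever $A^6\|\eta\|_{\mathscr H^1}^2\lesssim N$.

For (a), take $A\le H<2A$, $N=1$, $\ell=2^{-A^6}$ and $\psi=H(1-4|x-p_1|^2/\ell^2)$. Let $\eta$ decrease from $1$ to $0$, linearly in $\log|x-p_1|$, between the radii $Cw$ and $y_0/2$. Then $\|\eta\|_{\mathscr H^1}^2\lesssim1/\log(1/w)\lesssim A^{-6}$.

For (b), let $A$ be the largest power of two not exceeding $\min\{H_0,d_0^{-1/8}\}$, and take $\ell=A^{-8}$. Then $w=A^{-6}$, so there is room for $N\asymp A^6$ points. Take $\psi=A\sum\varphi(2(x-p_i)/\ell)$ and a fixed cutoff $\eta$. Q.E.D.

*Remark.* When the factors in Theorem 1 are large, $P>D$. By Section 2, no equilibrium over these obstacles then satisfies the sign condition of [14].

## 5. Kinematically Admissible Fields and an Upper Bound

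We now construct a deformation above an arbitrary obstacle. Each set $E_\alpha$ is covered by a ridge parallel to the edge. A ridge cannot simply end, because the length it takes up would be missing beyond its end. We therefore pass this length on to wider and longer ridges farther from the edge, preserving both its total and its first moment. The potential $U$ tells us where the resulting pattern can be cut off.

**Lemma 4.** *Let a number $\rho_\alpha\ge1$ be given for each class, and let $\kappa,\Lambda\ge1$. Suppose that*

(i) *$\sum_AA\rho_{(\ell,A)}^{-2}\le\kappa$ for each $\ell$;*

(ii) *at most $\Lambda$ classes have the same value of $\delta_\alpha$;*

(iii) *$\log(2+\min\{\rho_\alpha,1/\ell\})\le\Lambda$ for each class.*

*Then, with $S=\sum_\alpha S_\alpha(\rho_\alpha)$,*
$$P\lesssim\kappa^2S+\Lambda^4D. \tag{19}$$

*Proof. Step 1: Two profiles.* Let $f$ be the indicator of $[-1.3,-1]\cup[-0.1,1.1]$, mollified with radius $0.01$. The four endpoints are at least $0.1$ apart modulo $1$. Hence $f'(r)f'(r+i)=0$ for all integers $i\ge1$, and
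$$\int f(r)f'(r+i)\,dr=f(-1.3-i)-f(-1-i)+f(-0.1-i)-f(1.1-i)=0.$$
(For $i=1$ the right side is $0-0+1-1$; for $i\ge2$ every term vanishes.)

For powers of two $\ell$, put $F_\ell(y)=\ell^{1/2}f(\log_2(y/\ell))$. This function is nonnegative, is supported in $(\ell/4,4\ell)$, and equals $\ell^{1/2}$ on $[\ell,2\ell]$. By the preceding identities and integration by parts,
$$F_\ell'F_{\ell'}'=0,\qquad\int F_\ell F_{\ell'}'\,dy=0\qquad(\ell\ne\ell'). \tag{20}$$

Let $J\ge0$ be smooth, supported in $[2^{0.3},2^{0.5}]$, with $\int (J')^2=\int (F_1')^2$. Put $J_\ell(y)=\ell^{1/2}J(y/\ell)$. The $J_\ell$ have disjoint supports, and every $F_{\ell'}$ is constant on each interval $[2^{0.3}\ell,2^{0.5}\ell]$.

*Step 2: The ridges of one class.* Fix $\alpha=(\ell,A)$, and write $\delta=\delta_\alpha$ and $\rho=\rho_\alpha$. Put
$$\ell_k=2^{4k}\ell,\qquad\tilde\ell_k=2^{5k+8}\ell,\qquad w_k=2^{7k}\rho\ell,\qquad 0\le k\le k_*,$$
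where $k_*$ is the first index with $w_k\ge|\partial\Omega|$. Let
$$R_k=\{s\in\Gamma_\alpha(w_k),\ \ell_k/4\le y\le2\tilde\ell_k\}.$$
On $R_k$ we have $y\lesssim w_k$. Since $2^{7k}\ell\lesssim1$, we also have $\tilde\ell_k\lesssim\ell^{2/7}$. Thus $R_k\subset\{y<y_0/2\}$ if $\bar\ell$ is small.

Choose smooth $\vartheta_k:\mathbb T\to[0,\pi/2]$, equal to $\pi/2$ on $\Gamma_\alpha(w_k/2)$ and supported in $\Gamma_\alpha(w_k)$, with $|\vartheta_k^{(i)}|\lesssim w_k^{-i}$ for $i\le2$. Put $\chi_k=\sin^2\vartheta_k$. Then $\chi_{k_*}\equiv1$ and $\chi_k-\chi_{k-1}=(\sin\vartheta_k\cos\vartheta_{k-1})^2$.

The densities $\mu_0=(F_\ell')^2$, $\mu_k=(J_{\ell_k}')^2$ for $k\ge1$, and $\tilde\mu_k=(J_{\tilde\ell_k}')^2$ all have the same integral. Denote their centroids by $\bar y_k$ and $\tilde y_k$. For $k<k_*$ put
$$\epsilon_k=\frac{\bar y_{k+1}-\bar y_k}{\tilde y_k-\bar y_{k+1}},\qquad\text{so that}\quad0<\epsilon_k\lesssim2^{-k}.$$
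The function $\mu_k-(1+\epsilon_k)\mu_{k+1}+\epsilon_k\tilde\mu_k$ has zero integral and zero first moment. It therefore equals $\Theta_k''$, with $\Theta_k$ supported in $[\ell_k/4,2\tilde\ell_k]$. We have $|\Theta_k'|\lesssim1$ everywhere and $|\Theta_k'|\lesssim\epsilon_k$ for $y>2\ell_{k+1}$. Hence $|\Theta_k|+y|\Theta_k'|\lesssim\ell_k$.

Let $m_0=4\delta$ and $m_{k+1}=(1+\epsilon_k)m_k$, so that $m_k\asymp\delta$. The *principal ridge* of the class, of index $0$, is $m_0^{1/2}\sin\vartheta_0(s)F_\ell(y)$. Its *auxiliary ridges* of index $k$ are
$$m_k^{1/2}\sin\vartheta_k\cos\vartheta_{k-1}\,J_{\ell_k}\quad(1\le k\le k_*),\qquad(\epsilon_km_k)^{1/2}\sin\vartheta_k\,J_{\tilde\ell_k}\quad(0\le k<k_*).$$
Every ridge $\zeta$ of index $k$ satisfies
$$|\partial_s^i\partial_y^{i'}\zeta|\lesssim(\delta\ell_k)^{1/2}w_k^{-i}y^{-i'}1_{R_k}\qquad(i+i'\le2). \tag{21}$$

Summing over the ridges of the class gives $\sum\zeta_y^2=\Phi_{yy}$, where
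$$\Phi=\sum_{k<k_*}m_k\chi_k(s)\Theta_k(y)+m_{k_*}\int_0^y(y-r)\mu_{k_*}(r)\,dr.$$
Define $u_\alpha$ in the collar by its components
$$u^n=-\tfrac12\Phi_y,\qquad u^t=\tfrac12\Phi_s-\tfrac12\sum\zeta\zeta_s.$$
Each ridge is a function of $s$ times a function of $y$, so $\zeta\zeta_{sy}=\zeta_s\zeta_y$. It follows that
$$u^n_y+\tfrac12\sum\zeta_y^2=0,\qquad u^t_y+u^n_s+\sum\zeta_s\zeta_y=0,\qquad u^t_s+\tfrac12\sum\zeta_s^2=\tfrac12\Phi_{ss}-\tfrac12\sum\zeta\zeta_{ss}.$$
Since $\sum_k(\ell_k/y)1_{R_k}\lesssim1$, the bounds above also give
$$|u_\alpha|+y|\nabla u_\alpha|+\sum\big(y^{-1}\zeta^2+y|\nabla\zeta|^2\big)\lesssim\delta. \tag{22}$$
The curvature terms in (5) are thus $O(\delta)$, and
$$\Big|e(u_\alpha)+\tfrac12\sum\nabla\zeta\otimes\nabla\zeta\Big|\lesssim\delta+\sum_k\omega_{\alpha,k},\qquad\omega_{\alpha,k}=\delta\ell_kw_k^{-2}1_{R_k}. \tag{23}$$

*Step 3: Cutting off and summing over classes.* Let $\chi$ be smooth and nondecreasing, zero on $(-\infty,\frac12]$ and one on $[1,\infty)$. Let $\eta_0(y)\in[0,1]$ be a smooth cutoff of the collar, equal to one for $y\le y_0/2$. Put
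$$\eta_\alpha=\eta_0\,\chi(C_1\Lambda U/\delta_\alpha).$$
By (14) and (iii), we can fix $C_1$ so that $\eta_\alpha=1$ on the support of the principal ridge of $\alpha$. Recall that $(g')^2\le2g\sup|g''|$ for any smooth $g\ge0$ on the line. Together with (13), this gives
$$|\nabla\eta_\alpha|^2\lesssim y^{-2}\eta_\alpha,\qquad|\nabla^2\eta_\alpha|\lesssim y^{-2}. \tag{24}$$
The $\delta_\alpha$ are powers of two. The factor $\chi$ vanishes unless $\delta_\alpha\lesssim\Lambda U$, and $\chi'$ vanishes unless $\delta_\alpha\asymp\Lambda U$. So (ii) and (13) give
$$V:=\sum_\alpha\delta_\alpha(\eta_\alpha+|\nabla\eta_\alpha|)\lesssim\Lambda^2(U+|\nabla U|),\qquad\|V\|^2\lesssim\Lambda^4D. \tag{25}$$
Put $u_0=\sum\eta_\alpha^2u_\alpha$ and $\omega=\sum_{\alpha,k}\omega_{\alpha,k}$. By (22)–(24),
$$\Big|e(u_0)+\tfrac12\sum_\alpha\sum_\zeta\nabla(\eta_\alpha\zeta)\otimes\nabla(\eta_\alpha\zeta)\Big|\lesssim\omega+V. \tag{26}$$

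To estimate $\omega$, let $Z_{\alpha,k}=(\delta_\alpha\ell_k)^{1/2}y^{-2}1_{R_k}$ and $Z=(\sum Z_{\alpha,k}^2)^{1/2}$. By (7) and the definitions,
$$\|Z_{\alpha,k}\|^2\lesssim\delta_\alpha\ell_k^{-2}|\Gamma_\alpha(w_k)|\le2^{-k}S_\alpha(\rho_\alpha),\qquad\omega_{\alpha,k}\lesssim2^{-2k}A\rho_\alpha^{-2}Z_{\alpha,k}.$$
For a given point and a given $k$, the condition $\ell_k/4\le y\le2\tilde\ell_k$ allows at most $k+12$ values of $\ell$. Using (i), we get
$$\|Z\|^2\lesssim S,\qquad\omega\lesssim\kappa Z. \tag{27}$$

*Step 4: Merging ridges with the same profile.* Suppose that smooth functions $g_r\ge0$ satisfy $|\nabla^2g_r|\le K_r$ and $|\nabla g_r|^2\le K_rg_r$ pointwise, with bounded $K_r$. Put $b=(\sum g_r^2)^{1/2}$ and $K=(\sum K_r^2)^{1/2}$. Differentiating $b^2$ gives, where $b>0$,
$$|\nabla b|^2\le\sum|\nabla g_r|^2\le Kb,\qquad|\nabla^2b|\le3K. \tag{28}$$
In particular $b$ is $C^{1,1}$ across its zeros. For any profile $T(y)$,
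$$\sum\nabla(g_rT)\otimes\nabla(g_rT)-\nabla(bT)\otimes\nabla(bT)=T^2\Big(\sum\nabla g_r\otimes\nabla g_r-\nabla b\otimes\nabla b\Big). \tag{29}$$

For each profile $T=F_\ell$ or $T=J_\ell$, write the functions $\eta_\alpha\zeta$ having that profile as $g_rT$. Replace them by the single function $bT$. Let $\xi_1=\sum_\ell b_\ell(s)F_\ell(y)$ be the sum of the merged principal ridges, and $\xi_2$ the sum of the merged auxiliary ones. By (21), (22) and (24), the errors (29) total at most
$$C\sum_\alpha\sum_\zeta\big(\zeta_s^2+|\nabla\eta_\alpha|^2\zeta^2\big)\lesssim\omega+V.$$
On the support of $T$, we may take $K_r=Cy^{-1/2}Z_{\alpha,k}$ for a ridge of class $\alpha$ and index $k$. This follows from (24) and $y\lesssim w_k$. Hence (28), (22) and (24) give
$$|\nabla^2\xi_i|+y^{-2}\xi_i\lesssim Z,\qquad y|\nabla\xi_i|^2\lesssim V\qquad(i=1,2). \tag{30}$$
For principal ridges the cutoffs have no effect. We may thus apply (28) in the variable $s$ alone, with $K_r=CA\rho_\alpha^{-2}\ell^{-5/2}$. By (i),
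$$|b_\ell''|+|b_\ell'|\lesssim\kappa\ell^{-5/2},\qquad(b_\ell')^2\lesssim\kappa\ell^{-5/2}b_\ell. \tag{31}$$
Here the first bound for $b_\ell'$ follows from that for $b_\ell''$ by periodicity.

*Step 5: Cross terms.* Distinct auxiliary profiles do not overlap. Two kinds of cross terms remain in the strain of $\xi_1+\xi_2$.

First let $X=b_\ell F_\ell$ and $Y=b_{\ell'}F_{\ell'}$ overlap, with $\ell<\ell'\le4\ell$. Add the displacement
$$v=-t\int_0^y(X_sY_y+X_yY_s)\,dy.$$
By (20), $v$ is supported in $\ell/4\le y\le4\ell$, and $X_yY_y=0$. By (5) and (31), in this layer
$$\begin{aligned}|e(v)+\operatorname{sym}(\nabla X\otimes\nabla Y)|&\lesssim\ell\big[(|b_\ell''|+|b_\ell'|)b_{\ell'}+|b_\ell'b_{\ell'}'|+b_\ell(|b_{\ell'}''|+|b_{\ell'}'|)\big]\\&\lesssim\kappa\ell^{-3/2}(b_\ell+b_{\ell'}).\end{aligned}$$
The layers have bounded overlap. The sum of these errors therefore has squared norm at most $C\kappa^2\sum\ell^{-2}\int b_\ell^2\,ds\lesssim\kappa^2S$.

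Second, add the displacement $-\xi_2\nabla\xi_1$. It turns the cross term $\operatorname{sym}(\nabla\xi_1\otimes\nabla\xi_2)$ into $-\xi_2\nabla^2\xi_1$. Where $\xi_2\ne0$, the function $\xi_1$ is locally independent of $y$, so (31) gives $|\nabla^2\xi_1|\lesssim\kappa y^{-2}$. By (30), this error is $O(\kappa Z)$.

Let $u$ be $u_0$ plus these corrections. It is Lipschitz and has compact support in $\Omega$. By (25)–(27) and Steps 4 and 5,
$$\Pi(u,\xi_1+\xi_2)\lesssim\kappa^2S+\Lambda^4D.$$
Both $\xi_1$ and $\xi_2$ are nonnegative, and $\xi_1\ge2A$ on $E_{(\ell,A)}$. Thus $\xi_1\ge\psi$ wherever $y\le2\bar\ell$ and $\psi\ge1$.

*Step 6: The rest of the obstacle.* Put $M=\max\psi$. By (9) and (15), $M^2+M^4\lesssim D$. Add $\xi_3=M\varphi_0$, where $\varphi_0\ge0$ is a fixed smooth function, zero for $y\le\bar\ell$ and one for $y\ge2\bar\ell$. Its bending energy is $O(M^2)$. By (30), it changes the strain by $O(M^2+V)$.

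Finally add $\xi_4=\sum_Q\min\{1,\max_Q\psi_+\}\varphi_Q$, where the $\varphi_Q\ge0$ are Whitney cutoffs equal to one on $Q$. By (9), $\xi_4\in\mathscr H_0^2(\Omega)$ and $\|\nabla^2\xi_4\|^2\lesssim D$. Since $|\nabla\xi_4|\lesssim1/y$, the strain changes by at most $Cy^{-1}\sum_{i=1}^4|\nabla\xi_i|$. By Hardy's inequality, the squared norm of this is $O(S+D)$.

Now $\xi=\xi_1+\xi_2+\xi_3+\xi_4$ lies in $\mathscr K$, and $\Pi(u,\xi)\lesssim\kappa^2S+\Lambda^4D$. Q.E.D.

## 6. The Largest Duality Gap

The examples of Section 4 are extremal.

**Theorem 2.** *For every obstacle and every thickness,*
$$D\le P\lesssim\min\{H^{1/2},\ d^{-1/16}\}\,D,$$
*where $d^{-1/16}=\infty$ if $d=0$.*

*Proof.* First take $\rho_\alpha=H^{1/2}$ for all classes. Since $1\le A\le H$, Lemma 4 applies with $\kappa=2$ and $\Lambda\lesssim\log H$. By (7) and (9), $S\lesssim H^{1/2}D$. Hence $P\lesssim H^{1/2}D$.

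Now let $d>0$. Every class has $\ell\ge d/2$, so we can take $\Lambda\lesssim\log(2+1/d)$ for any choice of the $\rho_\alpha$. Put
$$\lambda=A\ell^{1/8},\qquad\rho_\alpha=A^{1/2}\max\{\lambda,\lambda^{-1}\}^{1/8}.$$
Then $A\rho_\alpha^{-2}=\min\{\lambda,\lambda^{-1}\}^{1/4}$, so $\kappa\lesssim1$. There are three cases.

If $\lambda\le1$, then (7) and (9) give
$$S_\alpha(\rho_\alpha)\lesssim\rho_\alpha D=\ell^{-1/16}\lambda^{3/8}D.$$

If $1<\lambda\le\ell^{-3/8}$, then $\rho=\lambda^{2/3}$ satisfies the hypotheses of Lemma 2(b), and $\rho\le\rho_\alpha$. By (7),
$$S_\alpha(\rho_\alpha)\lesssim(\rho_\alpha/\rho)D=\ell^{-1/16}\lambda^{-1/24}D.$$

If $\lambda>\ell^{-3/8}$, then $A^2\ell>1$, and we use (15).

For fixed $\ell$ each of the three sums over $A$ is geometric. Their total is at most $C(\ell^{-1/16}+\log(1/\ell))D$. Summing over $\ell\ge d/2$ gives $S\lesssim d^{-1/16}D$, and (19) finishes the proof. Q.E.D.

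Relaxing the sign condition removes the power of $H$.

**Theorem 3.** *For every obstacle and every thickness,*
$$D^\sharp\le P\lesssim(\log H)^4D^\sharp.$$

*Proof.* Take $\rho_\alpha=A^{1/2}$, so that $\kappa,\Lambda\lesssim\log H$. By (12), the classes with $\ell\le1/A$ contribute at most $C(\log H)D^\sharp$ to $S$. By (15), the others contribute at most
$$CD\sum_A\ \sum_{1/A<\ell\le\bar\ell}\frac{\log(1/\ell)}{A^2\ell}\lesssim D\sum_A\frac{\log(2A)}A\lesssim D.$$
Now apply (19) and (3). Q.E.D.

Theorems 1 and 2 determine the worst ratio $P/D$, up to constants, in terms of both $H$ and $d$. For strictly concave obstacles they determine it in terms of $H$. The paraboloids of Theorem 1(a) satisfy $P/D\gtrsim(\log(1/d))^{1/12}$, but we have not determined the sharp dependence on $d$ within the concave class. We also do not know whether the logarithm in Theorem 3 is needed.
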